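\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{The Settling Time of Mean Field Bandit Games\\ with Lipschitz Reward and Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field models of multi-armed bandit games aim at guarantees that do not deteriorate with the number of agents $N$. Existing guarantees usually rely on contraction or monotonicity, which give a unique \emph{mean field equilibrium} (MFE). We determine, up to logarithmic factors, how the time to equilibrium grows with $N$ when no such structure is assumed. Agents observe only their own Bernoulli rewards, share a clock but no randomness, and must play an $\eps$-equilibrium from a prescribed slot on. The number of arms and a small $\eps$ are fixed. For Lipschitz rewards, every protocol needs $\Omega(\sqrt{N/\ln N})$ slots in the worst case, already with two arms and a common reward function. Conversely, $O(\sqrt N)$ slots suffice to reach a pure $\eps$-Nash equilibrium with probability $1-\eps$, even if each agent has its own unknown Lipschitz reward. If the gradients also have a fixed Lipschitz constant, the optimal time falls to $\Theta(\ln N)$. For a compact class of common Lipschitz rewards, the time is bounded in $N$ at every accuracy if and only if approximate equilibria can be selected continuously.
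\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) game, many agents pull arms repeatedly, and the reward of an arm depends on how the population is spread over the arms. Mean field theory~\cite{LL} replaces this population by a deterministic distribution. Its appeal is that the number of agents $N$ then drops out of the analysis.

Gummadi \emph{et al.}~\cite{GJSY} brought this approach to bandit games with binary rewards and regenerating agents. Wang and Jia~\cite{WJ}, building on~\cite{CMS}, removed regeneration and allowed a Lipschitz reward function. They proved convergence under a contraction condition that makes the mean field equilibrium (MFE) unique, and observed in simulations that the outcome varies between runs when the condition fails. Yardim \emph{et al.}~\cite{YCH} later treated monotone rewards, and obtained exploitability $\tilde O(N^{3/4}/\sqrt T+N^{-1/4})$ after $T$ slots of bandit feedback. Kash \emph{et al.}~\cite{KFH} assume instead that best-reply dynamics converge.

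Much less is known without such structure. Regret testing~\cite{FY,GL} applies to generic finite games, but it searches at random over joint strategies, a space of size exponential in $N$. For two-action anonymous games with small influence, a best-reply dynamic reaches approximate equilibrium in $O(N\ln N)$ steps~\cite{Bab}. For general two-action large games, $O(\ln N)$ uncoupled rounds give an error close to $1/8$~\cite{GMW}. Arbitrary accuracy in aggregative games is available to a central planner~\cite{KM,CKRW}. This leaves open the general form of the question raised in~\cite{WJ}: \emph{how quickly can a large population of bandit learners settle at an equilibrium of an arbitrary Lipschitz reward?}

In this paper, we determine the dependence of this time on $N$. There are three obstacles. First, when there are several equilibria, the agents must agree on one, although their observations differ. Second, their only means of communication is an unknown reward function, which may be locally constant wherever they probe it. Third, a lower bound must cover all policies, and the points that a population probes depend on the reward that we are trying to construct.

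For the lower bound, we run the protocol in two games at once. Brouwer's theorem makes both rewards flat around both trajectories, while one trajectory ends far from equilibrium. For the upper bound, the agents turn their rewards into a broadcast channel, and use it to amplify a random imbalance of order $1/\sqrt N$ into a common decision. Our contributions are as follows, for Bernoulli feedback, private randomness, a fixed number of arms and a fixed small accuracy $\eps$.

\begin{itemize}[leftmargin=*]
\item Every protocol needs $\Omega(\sqrt{N/\ln N})$ slots to settle for all Lipschitz rewards. The hard instances are two-arm coordination games. Hence \emph{no learning rule has a last-iterate guarantee on this class that is independent of $N$}.
\item One policy reaches a pure $\eps$-Nash equilibrium in $O(\sqrt N)$ slots for \emph{arbitrary, agent-specific} Lipschitz rewards. If the gradients are $H$-Lipschitz, the optimal time is $\min\{H,\sqrt N\}$ up to logarithmic factors, and is $\Theta(\ln N)$ for fixed $H$.
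\item For each compact class of common Lipschitz rewards, we find the exact accuracy above which the time is bounded in $N$. Below it the time is $\Omega(\ln N)$. This threshold is zero when the equilibrium is unique or the rewards are monotone.
\end{itemize}

Several ingredients have earlier sources. That continuity obstructs a discrete decision by a deadline is Lamport's Buridan principle~\cite{Lam}, and flattening a function at the queried points follows the resisting oracles of~\cite{NY}. Signaling through rewards is used in multi-player bandits~\cite{BP}. Amplifying a random imbalance is standard in distributed consensus~\cite{DGMSS,FHK}, and searching a grid of aggregates is the method of~\cite{KM,CKRW}. A different last-iterate barrier, for two-player zero-sum games, is proved in~\cite{FMKVP}.

\section{Model and Setup}

There are $N$ agents, $M\ge2$ arms available to all of them, and time slots $n=1,2,\dots$. We write $\Delta$ for the simplex of distributions over arms. A bar denotes an average over all agents.

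\subsection{Mean Field Reward}

Agent $i$ plays arm $a^i_n$ in slot $n$, and the population profile $f_n\in\Delta$ lists the share of agents on each arm. Agent $i$ has a reward function $r^i(f,j)\in[0,1]$, and $r^i(f)$ is the vector of its values on the arms. It receives a Bernoulli reward $y^i_n$ with mean $r^i(f_n,a^i_n)$. Given the past and the current arms, these rewards are independent. The reward is \emph{common} if all $r^i$ equal one function $r$.

Let $\cL_{\theta,\infty}$ be the class of reward functions with
\[
|r(f,j)-r(f',j)|\le\theta\|f-f'\|_1 ,
\]
which is the Lipschitz assumption of~\cite{WJ}. For $1\le H<\infty$, let $\cL_{\theta,H}$ consist of its differentiable members with
\[
|(\nabla r(f,j)-\nabla r(f',j))\cdot v|\le H\|f-f'\|_1\|v\|_1
\]
for all vectors $v$ whose entries sum to zero.

\subsection{State and Playing Policy}

The state of an agent consists of its own past arms and rewards, together with a private random seed. Seeds are independent. A \emph{protocol} gives each agent a policy that maps its state to an arm. The policy may depend on the agent's index, the slot, $N$, the target accuracy and the class of rewards, but not on the actual reward functions. This covers UCB, EXP3, Thompson sampling and the rule of~\cite{WJ}.

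We use the Hedge policy of~\cite{WJ} as a building block:
\[
\sigma(s,j)=(1-\eta)\frac{e^{\beta s(j)}}{\sum_k e^{\beta s(k)}}+\frac{\eta}{M},\qquad s\in[0,1]^M .
\]
It satisfies the standard bounds
\begin{equation}\label{eq:hedge}
\|\sigma(s)-\sigma(s')\|_1\le2(1-\eta)\beta\|s-s'\|_\infty,\qquad
\max_j s(j)-\sigma(s)\cdot s\le\eta+\frac{\ln M}{\beta}.
\end{equation}

Suppose that the agents draw arms independently from $x^1,\dots,x^N\in\Delta$. Coordinate $j$ of the profile $f$ has variance at most $\bar x(j)/N$, and one agent moves $f$ by at most $2/N$. Therefore
\begin{equation}\label{eq:mf}
\E\|f-\bar x\|_1\le\sqrt{M/N},\qquad
\bigl|\E[r^i(f,j)\mid a^i=j]-r^i(\bar x,j)\bigr|\le\theta\bigl(\sqrt{M/N}+2/N\bigr).
\end{equation}
If all $x^i(j)\ge\rho$ and the draw is repeated for $K$ slots, agent $i$ can estimate $r^i(\bar x,j)$ by averaging $y^i_n\mathbf 1\{a^i_n=j\}/x^i(j)$ and truncating to $[0,1]$. For fixed $\alpha>0$ and large $N$, Eq.~\eqref{eq:mf} and Hoeffding's inequality give
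\begin{equation}\label{eq:est}
\Pr(\text{the error exceeds }\alpha)\le2e^{-K\rho^2\alpha^2/2}.
\end{equation}

\subsection{Objective}

The \emph{gap} of agent $i$ in slot $n$ is $\max_j r^i(f_n,j)-r^i(f_n,a^i_n)$. For a common reward, the average gap equals $\gap(r,f_n)$, where
\[
\gap(r,f)=\max_j r(f,j)-f\cdot r(f).
\]
This function is $(1+2\theta)$-Lipschitz in $f$. We call $f$ an $\eps$-MFE if $\gap(r,f)\le\eps$, and a MFE if the gap is zero. A MFE exists by Kakutani's theorem. In the large-population limit, the equilibria of~\cite{WJ} solve $f=\sigma(r(f))$, so they are $(\eta+\ln M/\beta)$-MFEs.

\begin{dfn}
The settling time $T_N(\cR,\eps)$ of a class $\cR$ is the least $T$ for which some protocol has $\E\,\gap(r,f_T)\le\eps$ for every common reward $r\in\cR$.
\end{dfn}

Since agents can keep their arms after slot $T$, it is equivalent to require the bound in all slots $n\ge T$. Throughout, $\kappa=\min\{\theta,1/4\}$. Our main result is the following.

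\begin{theorem}\label{thm:main}
Fix $M\ge2$, $\theta>0$ and $0<\eps\le\kappa/50$. There are $c,C,N_0>0$ such that for all $N\ge N_0$ and $H\in[1,\infty]$,
\[
c\Bigl(\ln N+\min\bigl\{H,\sqrt{N/\ln N}\bigr\}\Bigr)\le T_N(\cL_{\theta,H},\eps)\le C\min\bigl\{H\ln N,\sqrt N\bigr\}.
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:upper}. The two terms of the lower bound come from Corollary~\ref{cor:examples} and Theorem~\ref{thm:lower}.

\section{Settling Time for General Reward}

\subsection{Lower Bound}

\subsubsection*{Decoupled system}
Fix a protocol. Generate each reward by comparing its mean with an independent uniform variable $U^i_n$. Given vectors $u_1,\dots,u_T\in[0,1]^M$, the \emph{decoupled system} uses the same policies, seeds and uniform variables, but gives arm $j$ the mean $u_n(j)$ in slot $n$, whatever the population does. Its agents are independent. Let $P_n(u)\in\Delta$ be its expected profile in slot $n$. This is a polynomial in $u_1,\dots,u_{n-1}$.

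\subsubsection*{Flattening two games at once}
If the reward is constant near each expected profile, random fluctuations of the population leave no trace in the feedback. The real system then coincides with the decoupled one. We find such a reward whose trajectory ends away from equilibrium.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $H\in[1,\infty]$ and $1\le T\le\frac1{48}\min\{H,\sqrt{N/\ln N}\}$. For every protocol there is a common reward $r\in\cL_{\theta,H}$ such that, with probability at least $1-1/N$, at least $N/5$ agents have gap at least $\kappa/8$ in slot $T$. Moreover, $r(f,1)$ is a nondecreasing function of $f(1)$, and all other arms have reward $1/2$.
\end{theorem}

\begin{proof}
Let $w=\max\{1/H,\sqrt{\ln N/N}\}$, so that $Tw\le1/48$. For $x,x'\in[0,1]^T$, let $X$ be the set of their $2T$ coordinates, and define
\[
\psi(y)=\int_0^y\min\Bigl\{1,\Bigl(\frac{\mathrm{dist}(z,X)}{w}-1\Bigr)_+\Bigr\}\,dz,\qquad y\in[0,1].
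\]
The function $\psi$ is constant within distance $w$ of each point of $X$. Its derivative lies in $[0,1]$ and is $(1/w)$-Lipschitz. Each point of $X$ reduces the integral by at most $3w$, so
\begin{equation}\label{eq:psi}
y-\tfrac18\le\psi(y)\le y .
\end{equation}
For $\lambda\in[0,1]$, define two rewards by
\[
r(f,1)=\tfrac12+\kappa\bigl(\psi(f(1))-\tfrac12+\lambda\bigr),\qquad
r'(f,1)=\tfrac12+\kappa\bigl(\psi(f(1))-\tfrac12-\lambda\bigr),
\]
with value $1/2$ on the other arms. Both belong to $\cL_{\theta,H}$. Let $u_n$ be the reward vector of $r$ at $f(1)=x_n$, and $u'_n$ that of $r'$ at $f(1)=x'_n$. Put
\[
m=\max\{\tfrac34-x_T,\;x'_T-\tfrac14\}.
\]

Consider the map on $[0,1]^{2T+1}$ that replaces $x_n$ by the first coordinate of $P_n(u)$, $x'_n$ by the first coordinate of $P_n(u')$, and $\lambda$ by the point of $[0,1]$ nearest to $\lambda+m$. It is continuous, so it has a fixed point $(x,x',\lambda)$ by Brouwer's theorem.

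At this point $\lambda>0$. Indeed, if $\lambda=0$, then $r=r'$. Since $P_n$ depends only on earlier slots, induction on $n$ gives $x=x'$. Then $m\ge1/4$, and $\lambda=0$ is not fixed. It follows that $m\ge0$, and that $m=0$ unless $\lambda=1$. According to which term attains the maximum in $m$, there are two cases.
\begin{enumerate}[label=\arabic*)]
\item $x_T\le3/4$, and either $x_T=3/4$ or $\lambda=1$. By Eq.~\eqref{eq:psi} and $\psi\ge0$, we have $u_T(1)\ge1/2+\kappa/8$. We choose the reward $r$.
\item $x'_T\ge1/4$, and either $x'_T=1/4$ or $\lambda=1$. By Eq.~\eqref{eq:psi}, we have $u'_T(1)\le1/2-\kappa/4$. We choose the reward $r'$.
\end{enumerate}

In the first case, let $X_n$ be the share of arm $1$ in the decoupled system driven by $u$. It is an average of independent indicators and has mean $x_n$. By Hoeffding's inequality, $|X_n-x_n|\le w$ for all $n\le T$, except with probability at most $2Te^{-2Nw^2}\le1/N$. On this event, the reward vector of $r$ at $f(1)=X_n$ is exactly $u_n$. By induction, the real system with reward $r$ coincides with the decoupled one through slot $T$. Hence a share of at least $1/4-w\ge1/5$ does not play arm $1$, and these agents have gap at least $\kappa/8$.

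In the second case, the same argument shows that a share of at least $1/5$ plays arm $1$, and these agents have gap at least $\kappa/4$.
\end{proof}

The expected average gap in Theorem~\ref{thm:lower} is at least $(1-1/N)\kappa/40$, which exceeds $\kappa/50$ when $N>5$.

\subsection{Upper Bound}

The upper bound does not require a common reward.

\begin{theorem}\label{thm:upper}
Fix $M$, $\theta$ and $\eps\in(0,1)$. There are $C,N_0$ such that for all $N\ge N_0$ and $H\in[1,\infty]$, some policy, used by every agent, has the following property. For all $r^1,\dots,r^N\in\cL_{\theta,H}$, each agent plays a fixed arm from slot $C\min\{H\ln N,\sqrt N\}$ on, and with probability at least $1-\eps/2$ every agent then has gap at most $\eps/2$.
\end{theorem}

One agent changes a reward by at most $2\theta/N$, so for large $N$ such a profile is a pure $\eps$-Nash equilibrium. We first build a voting procedure out of the rewards, and then use it to choose an equilibrium.

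\subsubsection*{Signaling through rewards}
Fix $\alpha\in(0,1)$ and a finite set $G\subset\Delta$ whose points have all entries at least $2\rho>0$. Call agent $i$ a \emph{listener} if it holds a triple $(g,g',j)$ with $g,g'\in G$ and
\[
r^i(g',j)-r^i(g,j)\ge\alpha .
\]
Different listeners may hold different triples. Constants in the next three lemmas may depend on $M,\theta,\alpha,G$, but not on $N$, $H$ or the rewards.

Let $\mu=\min\{\rho/3,\alpha/(16\theta)\}$. For a pair $(g,g')$, write $p(s)=g+s(g'-g)$. All entries of $p(s)$ are at least $\rho$ when $-3\mu\le s\le1+3\mu$.

Suppose that each agent $l$ holds a bit $b^l\in\{-1,1\}$. A \emph{sweep of resolution $K$} takes $2K|G|^2$ slots, one for each ordered pair $(g,g')$, each $k\in\{1,\dots,K\}$ and each sign $\pm$. In that slot, agent $l$ draws its arm from
\[
p(k/K\pm\mu b^l).
\]
Listener $i$ uses only the slots of its own pair. It sets $Y^i_{k,\pm}=1$ if it played its arm $j$, received reward $1$, and won a private coin toss whose success probability is $\rho$ divided by its probability of playing $j$. Otherwise it sets $Y^i_{k,\pm}=0$. Given the bits, these $2K$ variables are independent, with means $\rho\,\E[r^i(f,j)\mid a^i=j]$. The listener computes
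\[
Z^i=\frac1K\sum_{k=1}^K\bigl(Y^i_{k,+}-Y^i_{k,-}\bigr).
\]
The mean bit $\bar b$ shifts the population along the segment from $g$ to $g'$. A fine enough sweep averages out the local shape of the reward, and retains its total rise along the segment.

\begin{lemma}\label{lem:signal}
There are $c_1\in(0,1)$ and $C_1$ such that, if $|\bar b|\ge C_1/N$ and $K\ge C_1\min\{H,1/|\bar b|\}$, then every listener satisfies
\[
\E Z^i/\bar b\ge c_1,\qquad |\E Y^i_{k,+}-\E Y^i_{k,-}|\le|\bar b|\quad\text{for all }k .
\]
\end{lemma}

The proof is in Appendix~\ref{app:signal}.

\subsubsection*{Amplification and voting}
When $\bar b$ is small, no single listener can read its sign, but the population can enlarge it. Let $\clip$ denote truncation to $[-1,1]$. After a sweep, each listener draws a new bit with mean $\clip(\Lambda Z^i)$, and every other agent draws a fair bit.

\begin{lemma}\label{lem:amplify}
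Let $A\ge2$, $\Lambda=4A/(\alpha c_1)$ and $c_2=1/(4\Lambda)$. There is $C_2$, which also depends on $A$, with the following property. Suppose that there are at least $\alpha N$ listeners, that $C_1/N\le w\le\min\{|\bar b|,c_2\}$, and that $K\ge C_2\min\{H,1/w\}$. Then, with probability at least $1-2/(A^2w^2N)$, the mean of the new bits has the sign of $\bar b$ and absolute value at least $2w$.
\end{lemma}

The proof is in Appendix~\ref{app:amplify}. Repeating this step yields a common decision even when the inputs are exactly balanced.

\begin{lemma}\label{lem:vote}
Fix $\delta,q\in(0,1)$, and let each agent hold an input $v^i\in[-2,2]$. For large $N$ there is a procedure of deterministic length $O(\min\{H\ln N,\sqrt N\})$ in which each listener outputs a sign. If there are at least $\alpha N$ listeners, then with probability at least $1-q$ all outputs agree, and they equal the sign of $\bar v$ if $|\bar v|\ge\delta$.
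\end{lemma}

\begin{proof}
Each agent draws a bit with mean $v^i/4$. These bits are independent and have variance at least $3/4$. Let $c_0=q/4$ and $w_0=c_0/\sqrt N$. The Berry--Esseen theorem gives
\[
\Pr(|\bar b|<w_0)\le c_0+O(N^{-1/2}).
\]
If $|\bar v|\ge\delta$, then by Chebyshev's inequality $\bar b$ has the sign of $\bar v$ with probability $1-O(1/N)$.

Choose $A\ge2$ with $3/(Ac_0)^2\le q/4$. For $\ell=0,1,\dots$, as long as $w_\ell=2^\ell w_0\le c_2$, perform a sweep of resolution $K_\ell=\lceil C_2\min\{H,1/w_\ell\}\rceil$ and redraw the bits. By Lemma~\ref{lem:amplify} and induction, the mean bit keeps its sign and finally exceeds $c_2$ in absolute value, except with probability at most
\[
\sum_{\ell\ge0}\frac{2}{A^24^\ell c_0^2}\le\frac q4 .
\]
Finish with a sweep of resolution $\lceil4(c_1c_2)^{-2}\ln N\rceil$, after which listener $i$ outputs the sign of $Z^i$. By Lemma~\ref{lem:signal} and Hoeffding's inequality, this differs from the sign of $\bar b$ with probability at most $N^{-2}$. The total failure probability is at most $q/2+o(1)$.

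There are $O(\ln N)$ sweeps, and $\sum_\ell1/w_\ell\le2\sqrt N/c_0$. This gives the stated length.
\end{proof}

\subsubsection*{Convergence to equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\delta\le1/2$ so that $\delta'=(5+14M\theta)\delta\le\eps^2/(512\theta)$. Use the Hedge policy with $\eta=\delta$ and $\beta=\ln M/\delta$, and let $\alpha=\delta/(6\beta+6)$. Let $G$ be a finite ordered set of interior points of $\Delta$ such that every point of $\Delta$ is within $\ell_1$-distance $\alpha/(1+\theta)$ of $G$. Let $g_0$ be its first point. The policy has three phases.

\emph{Estimation.} For each $g\in G$, all agents draw from $g$ for $O(\ln N)$ slots, and agent $i$ forms an estimate $s^i_g$ of $r^i(g)$. By Eq.~\eqref{eq:est}, with probability $1-o(1)$ we have $\|s^i_g-r^i(g)\|_\infty\le\alpha$ for all $i$ and $g$. We condition on any such outcome.

Agent $i$ acts as a listener if $s^i_{g'}(j)-s^i_g(j)\ge3\alpha$ for some triple. The true difference is then at least $\alpha$, as required. Every other agent satisfies
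\begin{equation}\label{eq:deaf}
\|s^i_g-s^i_{g_0}\|_\infty\le3\alpha\quad(g\in G),\qquad
\|r^i(f)-s^i_{g_0}\|_\infty\le5\alpha\quad(f\in\Delta).
\end{equation}

\emph{Voting.} For each $g\in G$ and each arm $j$, run Lemma~\ref{lem:vote} with $q=\eps/(4M|G|)$ and inputs
\[
v^i=\sigma(s^i_g,j)-g(j)-2\delta .
\]
A listener accepts $g$ if all $M$ of its outputs for $g$ are negative. It sets $x^i=\sigma(s^i_g)$ for the first accepted $g$, using $g_0$ if there is none. All other agents set $x^i=\sigma(s^i_{g_0})$. Write $\gamma_i=\max_jr^i(\bar x,j)-x^i\cdot r^i(\bar x)$. We claim that
\begin{equation}\label{eq:mixed}
\bar\gamma\le\delta'\qquad\text{with probability at least }1-\eps/4 .
\end{equation}

By Eqs.~\eqref{eq:hedge} and~\eqref{eq:deaf}, a non-listener has $\gamma_i\le2\delta+10\alpha\le4\delta$, whatever the others do. If there are fewer than $\alpha N$ listeners, then $\bar\gamma\le4\delta+\alpha\le\delta'$.

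Otherwise, all votes succeed with probability at least $1-\eps/4$. Let $B(g)=\frac1N\sum_i\sigma(s^i_g)$. By Brouwer's theorem, some $f^*$ satisfies $f^*=\frac1N\sum_i\sigma(r^i(f^*))$. The nearest grid point $g$ has $\|s^i_g-r^i(f^*)\|_\infty\le2\alpha$ for all $i$, and so
\[
\|B(g)-g\|_1\le4\beta\alpha+\alpha\le\delta .
\]
All votes for this $g$ have $\bar v\le-\delta$, so it is accepted. Thus all listeners choose the same accepted point $g^*$. Its acceptance implies $B(g^*)(j)-g^*(j)<3\delta$ for every $j$, hence $\|B(g^*)-g^*\|_1\le6M\delta$. By Eq.~\eqref{eq:deaf}, $\|\bar x-B(g^*)\|_1\le6\beta\alpha\le\delta$. Therefore $\|\bar x-g^*\|_1\le7M\delta$, and each listener has
\[
\gamma_i\le2\delta+2(\alpha+7M\theta\delta)\le\delta'.
\]
This proves Eq.~\eqref{eq:mixed}.

\emph{Commitment.} Each agent draws from $x^i$ for $O(\ln N)$ slots. Since $x^i(j)\ge\delta/M$, with probability $1-o(1)$ all agents learn $r^i(\bar x)$ to within $\eps/16$. Each agent then moves to its estimated best arm the probability of every arm that appears worse by more than $\eps/4$. It draws once from the resulting distribution and keeps that arm forever.

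An arm whose probability is moved has true gap more than $\eps/8$ at $\bar x$. By Eq.~\eqref{eq:mixed}, the average moved probability is at most $8\delta'/\eps$. By Eq.~\eqref{eq:mf}, the final profile $f$ satisfies $\|f-\bar x\|_1\le16\delta'/\eps+o(1)$ with probability $1-o(1)$. Every retained arm has true gap at most $3\eps/8$ at $\bar x$. Its gap at $f$ is therefore at most
\[
\frac{3\eps}8+\frac{32\theta\delta'}{\eps}+o(1)\le\frac\eps2 .
\]
The total failure probability is at most $\eps/4+o(1)$. The number of votes does not depend on $N$, so the length is as claimed.
\end{proof}

\section{Uniqueness of MFE and Model Extension}

We now identify the classes of rewards on which the settling time does not grow with $N$, and examine the roles of private randomness and noise. Rewards are common throughout this section, except in the last subsection.

\subsection{Continuous Selection of MFE}

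Let $\cR\subseteq\cL_{\theta,\infty}$ be compact in the supremum norm, and define
\[
\eps^*(\cR)=\inf_{\varphi}\ \max_{r\in\cR}\ \gap(r,\varphi(r)),
\]
where $\varphi$ ranges over continuous maps from $\cR$ to $\Delta$.

\begin{theorem}\label{thm:select}
If $\eps>\eps^*(\cR)$, then $T_N(\cR,\eps)=O(1)$ as $N\to\infty$. If $\eps<\eps^*(\cR)$, then
\[
T_N(\cR,\eps)\ge\frac{\ln\bigl((\eps^*(\cR)-\eps)\sqrt{N/M}\bigr)}{\ln(1+2\theta)} .
\]
\end{theorem}

\begin{proof}
Suppose that $\eps>\eps^*(\cR)$. Take a continuous $\varphi$ whose largest gap is $\eps'<\eps$, and let $\delta=(\eps-\eps')/(4+8\theta)$. By uniform continuity, there is $\alpha>0$ such that $\|r-r'\|_\infty\le4\alpha$ implies $\|\varphi(r)-\varphi(r')\|_1\le\delta$.

Run the estimation phase on a grid of mesh $\alpha/(1+\theta)$, with a constant number of slots per point. By Eq.~\eqref{eq:est}, this number can be chosen so that, for large $N$, each agent has all errors at most $\alpha$ with probability at least $1-\delta$. The agent picks $\hat r\in\cR$ within $\alpha$ of its estimates on the grid, or any member of $\cR$ if there is none. It then draws an arm from $\varphi(\hat r)$. When its estimates are accurate, $\|\hat r-r\|_\infty\le4\alpha$. Hence
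\[
\E\|f_T-\varphi(r)\|_1\le3\delta+\sqrt{M/N}\le4\delta
\]
for large $N$, and the expected gap is at most $\eps$.

For the second claim, take a protocol that achieves accuracy $\eps$ in slot $T$. Define recursively $\varphi_n(r)=P_n(u)$ and $u_n=r(\varphi_n(r))$. Each $\varphi_n$ is continuous in $r$. Compare the real system with the decoupled system driven by $u$. Let $D_n$ be the expected share of agents whose states differ before slot $n$. By Eq.~\eqref{eq:mf},
\[
\E\|f_n-\varphi_n(r)\|_1\le E_n:=2D_n+\sqrt{M/N}.
\]
An agent with the same state in both systems plays the same arm. It receives different rewards with conditional probability at most $\theta\|f_n-\varphi_n(r)\|_1$. Thus $D_{n+1}\le D_n+\theta E_n$, and $E_{n+1}\le(1+2\theta)E_n$. Since $D_1=0$,
\[
\eps^*(\cR)\le\max_{r\in\cR}\gap(r,\varphi_T(r))\le\eps+(1+2\theta)^T\sqrt{M/N}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:examples}
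Let $\cR\subseteq\cL_{\theta,\infty}$ be compact.
\begin{enumerate}[label=\arabic*)]
\item If every $r\in\cR$ has a unique MFE, or every $r\in\cR$ is monotone, meaning $(f-f')\cdot(r(f)-r(f'))\le0$ for all $f,f'$, then $\eps^*(\cR)=0$.
\item Under the contraction condition $4\theta(1-\eta)\beta<1$ of~\cite{WJ}, we have $\eps^*(\cR)\le\eta+\ln M/\beta$.
\item For all $H\in[1,\infty]$ and $\eps<\kappa/16$, we have $T_N(\cL_{\theta,H},\eps)=\Omega(\ln N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A map into $\Delta$ with closed graph is continuous. So a unique MFE depends continuously on $r$, and so does a unique solution of $f=\sigma(r(f))$. By Eq.~\eqref{eq:hedge}, the latter has gap at most $\eta+\ln M/\beta$, and it is unique under the contraction condition. For a monotone reward it is unique for every $\beta$ and $\eta=0$, because $(\sigma(s)-\sigma(s'))\cdot(s-s')>0$ whenever $\sigma(s)\ne\sigma(s')$. This proves 1) and 2).

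For 3), let $r_z(f,1)=\frac12+\kappa(f(1)-z)$ for $z\in[-\frac12,\frac32]$, with reward $\frac12$ on the other arms. These rewards form a compact subset of every $\cL_{\theta,H}$. Suppose that a continuous selection has gap below $\kappa/16$ on all of them, and let $x(z)$ be its share of arm $1$. Then $x(-\frac12)>\frac34$, and $x(z)\ne\frac34$ for all $z\le\frac12$. Hence $x(\frac12)>\frac34$. Starting from $z=\frac32$ gives $x(\frac12)<\frac14$ in the same way, a contradiction. This subset therefore has $\eps^*\ge\kappa/16$, and Theorem~\ref{thm:select} applies.
\end{proof}

\subsection{Public Randomness and Time Averages}

The growth with $N$ comes from having to agree by a prescribed slot. It disappears if the agents share a random number, or if only the time-averaged gap matters. The proof uses a random threshold, as in replicable learning~\cite{ILPS}.

\begin{theorem}\label{thm:public}
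Fix $M,\theta,\eps$. There are integers $T,J$ such that the following holds for all large $N$. If the agents share a uniform element of $\{1,\dots,J\}$, some protocol has $\E\,\gap(r,f_T)\le\eps$ for every common $r\in\cL_{\theta,\infty}$. Without shared randomness, some protocol achieves this bound on average over slots $T,\dots,T+J-1$.
\end{theorem}

\begin{proof}
Take an ordered interior grid $G$ fine enough that every $r$ has a grid point with gap at most $\eps/4$. Let $J\ge4|G|/\eps$, and consider the thresholds $\tau_k=\frac\eps4(1+k/J)$ for $1\le k\le J$. By Eq.~\eqref{eq:est}, a constant number of slots lets each agent estimate all gaps on $G$ to within $\eps/(10J)$, with probability at least $1-\delta$. Given $k$, an agent draws its arm from the first grid point with estimated gap at most $\tau_k$, or from any grid point if there is none.

All but at most $|G|$ thresholds are farther than $\eps/(10J)$ from every true gap. For each such threshold, all accurate agents use the same point, and its gap is at most $\eps/2$. The expected gap, averaged over $k$, is thus at most
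\[
\frac\eps2+\frac{|G|}J+(1+2\theta)\bigl(2\delta+\sqrt{M/N}\bigr)\le\eps
\]
for small $\delta$ and large $N$. The agents either draw $k$ publicly or run through its values in turn.
\end{proof}

\subsection{Other Feedback}

The upper bounds hold for any conditionally independent feedback in $[0,1]$ with the correct mean, since an agent can turn it into a Bernoulli reward with a private coin. This includes the exact rewards of~\cite{WJ}.

The proof of Theorem~\ref{thm:lower} uses only the independence of the decoupled agents and the continuity of $P_n$. It therefore holds under independent Gaussian noise of any positive variance. With exact rewards, it holds for policies whose arm probabilities depend continuously on the observations, such as the rule of~\cite{WJ}. We make no claim of a lower bound for discontinuous policies with exact rewards.

\section{Conclusion}

With noisy feedback and private randomness, the worst-case time to settle at an approximate MFE is bounded in $N$ on compact Lipschitz classes with a unique equilibrium, is $\Theta(\ln N)$ for general smooth rewards, and is $\sqrt N$ up to a factor $\sqrt{\ln N}$ for general Lipschitz rewards. We have not closed this last factor. Our constants are not optimized and grow exponentially with the number of arms. The protocol also assumes that agents follow it while learning, and we prove no regret bound against agents who do not.

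\appendix

\section{Proof of Lemma~\ref{lem:signal}}\label{app:signal}

\subsection{Preliminary}
Consider two families of independent arm distributions whose total variation distances, agent by agent, sum to at most $D$. Couple each pair maximally, independently across agents. The resulting profiles satisfy
\begin{equation}\label{eq:c1}
\E\|f-f'\|_1\le2D/N .
\end{equation}
If the two families have the same average, then $f-f'$ has mean zero. It is a sum of independent terms, so $\E\|f-f'\|_2^2\le2D/N^2$. In that case
\begin{equation}\label{eq:c2}
\E\|f-f'\|_1\le\sqrt{2MD}/N .
\end{equation}

\subsection{Detailed proof}
Flipping all bits exchanges the two signs of the sweep, so assume $\bar b>0$. Fix a listener $i$ with triple $(g,g',j)$. Let $h$ be the mean bit of the other $N-1$ agents, and let $t=2\mu h\le2\mu$. If $C_1\ge3$, then $\bar b/2\le h\le2\bar b$, so
\[
\mu\bar b\le t\le4\mu\bar b .
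\]
Let $F_\pm(s)$ be the expectation of $r^i(f,j)$ when agent $i$ plays $j$ and each other agent $l$ draws from $p(s\pm\mu b^l)$. Then $\E Y^i_{k,\pm}=\rho F_\pm(k/K)$.

\emph{Comparing the two signs.} Relabeling the other agents does not change the law of $f$. After relabeling, the families defining $F_+(s)$ and $F_-(s)$ differ for only $(N-1)h$ agents, each by at most $2\mu$ in total variation. Eq.~\eqref{eq:c1} with $D=Nt$ gives
\[
|F_+(s)-F_-(s)|\le2\theta t\le8\theta\mu\bar b\le\bar b ,
\]
which proves the second claim. The families defining $F_+(s)$ and $F_-(s+t)$ have the same average, since $s+\mu h=s+t-\mu h$. Their distances sum to at most $2Nt$. By Eq.~\eqref{eq:c2},
\begin{equation}\label{eq:shift}
|F_+(s)-F_-(s+t)|\le2\theta\sqrt{Mt/N}.
\end{equation}

\emph{Passing to an integral.} Let $Q(s)=F_-(s+t)-F_-(s)$. Eq.~\eqref{eq:c1} gives $|F_-'|\le2\theta$. If $H<\infty$, then also $|F_-''|\le4H$. Indeed, $F_-''$ is a sum over ordered pairs of distinct agents, in which both distributions are replaced by $g'-g$. This vector is a multiple, by a factor at most one, of a difference of two distributions. So each term is bounded by the largest mixed second difference of $r^i$ with steps of length at most $2/N$, which is at most $4H/N^2$. Thus $Q$ is Lipschitz with constant $4\min\{\theta,Ht\}$, and
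\begin{equation}\label{eq:riemann}
\frac1K\sum_{k=1}^KQ(k/K)\ge\int_0^1Q(s)\,ds-\frac{2\min\{\theta,Ht\}}K .
\end{equation}

\emph{Evaluating the integral.} We have
\[
\int_0^1Q(s)\,ds=\int_0^t\bigl(F_-(1+s)-F_-(s)\bigr)\,ds .
\]
For $0\le s\le t$, the average distribution of the other agents in $F_-(s)$ is $p(s-\mu h)$, which is within $2\mu$ of $g$. In $F_-(1+s)$ it is within $2\mu$ of $g'$. By Eq.~\eqref{eq:mf}, the integrand on the right is at least $\alpha-4\theta\mu-O(N^{-1/2})$. This is at least $\alpha/2$ when $C_1$ is large, because $N\ge C_1$. Together with Eqs.~\eqref{eq:shift} and~\eqref{eq:riemann}, we obtain
\[
\frac{\E Z^i}{\rho t}\ge\frac\alpha2-\frac{2\min\{\theta/t,H\}}K-2\theta\sqrt{\frac M{Nt}} .
\]
The hypotheses give $Nt\ge\mu C_1$ and $\min\{\theta/t,H\}/K\le\max\{\theta/\mu,1\}/C_1$. For large $C_1$, the right side is therefore at least $\alpha/4$. The lemma follows with $c_1=\rho\alpha\mu/4$. \qed

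\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

Assume $\bar b>0$, and let $\bar b'$ be the mean of the new bits. Take $C_2\ge C_1$, so that Lemma~\ref{lem:signal} applies. Since $K\ge C_2$, we may also assume that $K$ exceeds any given constant. We bound the mean and the variance of $\bar b'$.

\emph{Mean.} We claim that every listener satisfies
\begin{equation}\label{eq:gain}
\E\,\clip(\Lambda Z^i)\ge\tfrac12\Lambda c_1\min\{\bar b,c_2\}.
\end{equation}
Note that $\mathrm{Var}\,Z^i\le1/(2K)$. If $\bar b>c_2$, then $\Lambda\E Z^i\ge c_1/4$. Since $\clip$ is nondecreasing and $1$-Lipschitz,
\[
\E\,\clip(\Lambda Z^i)\ge\frac{c_1}4-\frac\Lambda{\sqrt K}\ge\frac{c_1}8=\tfrac12\Lambda c_1c_2 .
\]

Now let $\bar b\le c_2$. Put $R(y)=y-\clip(y)$. This function is odd, is $1$-Lipschitz and vanishes on $[-1,1]$. Move the mean of each $Y^i_{k,+}$ linearly from $\E Y^i_{k,-}$ to its actual value, keeping all variables independent. By Lemma~\ref{lem:signal}, each mean moves by at most $\bar b$. At the start $Z^i$ is symmetric, so $\E R(\Lambda Z^i)=0$. Along the whole path, $|\Lambda\E Z^i|\le\Lambda\bar b\le1/4$.

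Flipping $Y^i_{k,+}$ changes $R(\Lambda Z^i)$ by at most $\Lambda/K$, and does not change it unless $|\Lambda Z^i|>1-\Lambda/K\ge3/4$. By Chebyshev's inequality, this event has probability at most $2\Lambda^2/K$. So the derivative of $\E R(\Lambda Z^i)$ with respect to each of the $K$ means is at most $2\Lambda^3/K^2$ in absolute value. At the end of the path,
\[
|\E R(\Lambda Z^i)|\le\frac{2\Lambda^3\bar b}K\le\tfrac12\Lambda c_1\bar b .
\]
Since $\Lambda\E Z^i\ge\Lambda c_1\bar b$, this proves Eq.~\eqref{eq:gain}. There are at least $\alpha N$ listeners and the other bits are fair, so
\[
\E\bar b'\ge\tfrac12\alpha\Lambda c_1w=2Aw .
\]

\emph{Variance.} Given all arms played in the sweep, the new bits are independent, so the conditional variance of $\bar b'$ is at most $1/N$. Let $W$ be its conditional mean. It is a function of $2K|G|^2N$ independent arms. Changing one arm changes the conditional mean of that agent's variable $Y$ in that slot by at most $1$, and that of each other listener by at most $2\theta/N$. Hence it changes $W$ by at most $(1+2\theta)\Lambda/(KN)$. The Efron--Stein inequality gives
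\[
\mathrm{Var}\,W\le\frac{|G|^2(1+2\theta)^2\Lambda^2}{KN}\le\frac1N .
\]
Thus $\mathrm{Var}\,\bar b'\le2/N$. By Chebyshev's inequality, $\bar b'\ge Aw\ge2w$ except with probability at most $2/(A^2w^2N)$. \qed

\end{document}
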